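\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\mathrm{Re}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\jj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{Exact pinning delay margins for multi-agent networks with arbitrary constant transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear first-order multi-agent networks on weighted directed graphs, with constant transmission and pinning delays and with a pinned node in every source component. We determine the delay margin, that is, the pinning delay at which stability for all transmission delays is first lost. We identify the networks for which the degree-based bound of Lu and Atay is exact, and show that on stars it is too small by a factor growing at least linearly with the number of nodes. If the transmission delays may differ between links, no pinning delay beyond the margin is admissible. If the pinning delays may also differ, or if all in-degrees are equal, one Perron eigenvalue equation gives the margin within a factor of two. As a consequence, choosing the pinned nodes for the largest margin is NP-hard to approximate within $n^{1/2-\epsilon}$ on $n$ nodes. For strongly connected graphs we also find the asymptotics of the margin under weak and strong pinning.
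\end{abstract}

\section{Introduction}

A network of agents running a linear consensus protocol can be steered to a prescribed value $s$ by applying feedback to a few of its members. When both the communication and the feedback take time, this \emph{pinning} strategy leads to the system
\begin{equation}\label{sys}
\dot x_i=\sum_{j\ne i}a_{ij}\bigl(x_j(t-\tau_{ij})-x_i(t)\bigr)-cd_i\bigl(x_i(t-\tau_i)-s\bigr)
\end{equation}
for $i=1,\dots,n$. Here $a_{ij}\ge0$ is the weight of the link from node $j$ to node $i$, $c>0$ is the pinning strength, and $d_i$ equals $1$ on the set $\D$ of pinned nodes and $0$ elsewhere. The \emph{transmission delays} $\tau_{ij}\ge0$ and the \emph{pinning delays} $\tau_i\ge0$ are constant. A \emph{source component} is a strongly connected component that receives no link from the rest of the graph. Throughout the paper we make the usual assumption:

\textbf{(H)} Every source component contains a pinned node.

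Without delays, (H) guarantees stability \cite{CLL,LLR}. By \emph{stable} we always mean asymptotically stable, and by \emph{unstable} the negation of this. We distinguish three classes of delays:
\begin{itemize}
\item[(D1)] $\tau_{ij}=\tau_r$ on all links, and $\tau_i=\tau_p$ on $\D$;
\item[(D2)] the $\tau_{ij}$ are arbitrary, and $\tau_i=\tau_p$ on $\D$;
\item[(D3)] all delays are arbitrary, and $\tau_p:=\max_{i\in\D}\tau_i$.
\end{itemize}
For $\nu=1,2,3$, the \emph{pinning delay margin} $T_\nu$ is the infimum of $\tau_p$ over the unstable delay configurations of class (D$\nu$). Clearly $T_3\le T_2\le T_1$.

Class (D1) is the model of Lu and Atay \cite{LA}. Let $k_i=\sum_{j\neq i}a_{ij}$ be the in-degree of node $i$. For $l\ge0$, let $\tau^*(l)$ be the least $\tau\geq0$ such that $|\jj\omega+l+ce^{-\jj\omega\tau}|\le l$ for some real $\omega$, where $\jj$ is the imaginary unit. Their main result \cite[Proposition~2]{LA} is the following.\footnote{In \cite{LA} the threshold is written as a supremum. We read it as the first delay at which the defining condition fails, which is what the proof there uses.}

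\begin{proposition}[Lu and Atay]\label{old}
Under (H), $T_1\ge\tau_p^*:=\min_{i\in\D}\tau^*(k_i)$.
\end{proposition}

This bound comes from Gershgorin's theorem, as does the related condition of Tian and Liu \cite{TL}, and it sees nothing of the graph beyond the degrees of the pinned nodes. Exact margins in terms of graph spectra are known when an agent's own state and those of its neighbors carry the same delay \cite{OM,BF,Pirani}. For arbitrary off-diagonal delays, necessary and sufficient conditions of diagonal dominance type are known when the diagonal terms are undelayed \cite{Lewis,HS}, and sufficient ones when they are delayed \cite{STZ}. There are also general tests for stability independent of all delays \cite{CL,Yanchuk} and general methods for locating imaginary roots \cite{CGN,Louisell}. These do not say how the margin of \eqref{sys} depends on the graph and on the pinned set, a question raised in \cite{LA}.

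In this paper, Proposition~\ref{old} is replaced by exact and two-sided results. Section~\ref{sec:exact} starts from the classical analysis of imaginary roots and obtains formulas for $T_1,T_2,T_3$. We then prove that, in class (D2), stability for all transmission delays holds \emph{if and only if} $\tau_p<T_2$, whereas in class (D1) it may return at larger pinning delays. We also show that all three margins strictly exceed $\tau_p^*$, except on one explicit family of networks. In Section~\ref{sec:top} we prove $\pi/(2\Omega)\le T_3<\pi/\Omega$, with optimal constants, for a frequency $\Omega$ defined by a Perron eigenvalue. For equal in-degrees the same bounds hold for $T_1$ and $T_2$, with $\Omega$ in closed form, and we apply this to the choice of pinned nodes. Section~\ref{sec:asy} treats the limits $c\to0$ and $c\to\infty$ on strongly connected graphs.

\section{Notation and Preliminaries}

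Put $A=(a_{ij})$ with $a_{ii}=0$, $k=(k_i)$, $d=(d_i)$, $K=\diag k$, $D=\diag d$ and $L=K-A$. The largest and smallest in-degrees \emph{among the pinned nodes} are $k^+$ and $k^-$. We write $\one$ for the vector of ones, $\rho$ for the spectral radius and $\otimes$ for the Kronecker product. Moduli of vectors and inequalities between vectors are taken entrywise.

For $r\in\R^n$, let $\sigma(r)$ be the largest real part of an eigenvalue of $A-\diag r$. We use the following parts of Perron--Frobenius theory \cite[Ch.~8]{HJ}. The number $\sigma(r)$ is itself an eigenvalue, with a nonnegative eigenvector. The function $\sigma$ is continuous and nonincreasing in each $r_i$, and
\[
\sigma(r+t\one)=\sigma(r)-t,\qquad \sigma(r)\ge-r_i,\qquad\sigma(k)=0 .
\]
Also, if $M\ge0$ and $Mv\le\gamma v$ with $v>0$, then $\rho(M)\le\gamma$.

The first lemma collects classical arguments of Taussky \cite{Taussky} and Varga \cite{Varga}.

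\begin{lemma}\label{perron}
Let $r\in\R^n$ and $\delta\in\C^n$.
\begin{itemize}
\item[(a)] If $r\ge k$ and $\sigma(r)\ge0$, then $r_i=k_i$ at all nodes of some source component.
\item[(b)] If $\diag\delta-(b_{ij})$ is singular and $|b_{ij}|\le a_{ij}$ for all $i,j$, then $\sigma(|\delta|)\ge0$.
\item[(c)] If $\sigma(|\delta|)=0$, $\omega>0$ and $h\ge0$, then $\diag\delta-(a_{ij}e^{-\jj\omega\tau_{ij}})$ is singular for some $\tau_{ij}\in[h,h+2\pi/\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v\ge0$ be an eigenvector for $\sigma(r)$, and let $S$ be the set where $v_i$ is maximal. For $i\in S$ we have $r_iv_i\le\sum_ja_{ij}v_j\le k_iv_i$. Hence $r_i=k_i$, and $j\in S$ whenever $a_{ij}>0$. So $S$ contains a source component.

(b) A null vector $v$ satisfies $A|v|\ge\diag(|\delta|)\,|v|$, which implies $\sigma(|\delta|)\ge0$ \cite[Sec.~8.3]{HJ}.

(c) Choose $\tau_{ij}$ with $|\delta_i|e^{-\jj\omega\tau_{ij}}=\delta_i$. The rows of the matrix are then multiples of those of the singular matrix $\diag|\delta|-A$.
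\end{proof}

For $\alpha\in[0,1]$ define
\[
\chi_\alpha(\lambda)=\det\bigl[\diag(\lambda+k_i+cd_ie^{-\lambda\tau_i})-\alpha(a_{ij}e^{-\lambda\tau_{ij}})\bigr].
\]
System \eqref{sys} is stable exactly when $\chi_1$ has no zero with $\Re\,\lambda\ge0$.

\begin{lemma}\label{homotopy}
We have $\chi_\alpha(0)\ne0$. If all $\tau_i=0$, then $\chi_\alpha$ has no zero with $\Re\,\lambda\ge0$. If $\alpha$ and the delays vary continuously and no $\jj\omega$ with $\omega>0$ is ever a zero, then the number of zeros with $\Re\,\lambda\ge0$, counted with multiplicity, is constant.
\end{lemma}

\begin{proof}
In the first two statements, the diagonal entries have modulus at least $k_i+cd_i$. A zero would give $\sigma(k+cd)\ge0$ by Lemma~\ref{perron}(b), contradicting Lemma~\ref{perron}(a) and (H). For the last statement, the zeros with $\Re\,\lambda\ge0$ are symmetric about the real axis and satisfy $|\lambda|\le2\max_ik_i+c$. Hence Rouch\'e's theorem applies on a fixed half-disc; cf.\ \cite{RW}.
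\end{proof}

The next observation is close to an argument in \cite[Lemma~8]{Yanchuk}.

\begin{lemma}\label{circle}
Let $Q(\omega,z)$ be a polynomial. Suppose that $Q(\omega,\cdot)$ has a zero in $|z|\le1$ for $\omega=\omega_0\in\R$, but for no $\omega>\omega_0$. Then $Q(\omega_0,\cdot)$ has a zero on $|z|=1$.
\end{lemma}

\begin{proof}
Let $\omega\downarrow\omega_0$. By Hurwitz's theorem, $Q(\omega_0,\cdot)$ either vanishes identically or has no zero in $|z|<1$.
\end{proof}

Finally, we need a theorem of Hayes \cite{Hayes}: for $0\le l<c$, the function $\lambda+l+ce^{-\lambda\tau}$ has a zero with $\Re\,\lambda\ge0$ if and only if
\begin{equation}\label{hayes}
\tau\ge\frac{\arccos(-l/c)}{\sqrt{c^2-l^2}}.
\end{equation}

\section{Determination of the largest admissible pinning delay}\label{sec:exact}

We treat the frequency $\omega>0$ and the phase lag $\theta\ge0$ of the controllers as independent variables. Let
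\[
\delta_i(\omega,\theta)=\jj\omega+k_i+cd_ie^{-\jj\theta},\qquad\Delta=\diag\delta .
\]
Write $k_i+\jj\omega=R_ie^{\jj\phi_i}$, where $R_i=R_i(\omega)=\sqrt{\omega^2+k_i^2}$ and $\phi_i\in(0,\pi/2]$. Then $|\delta_i|=R_i>k_i$ at an unpinned node, and at a pinned node
\begin{align}
|\delta_i|^2&=(k_i+c\cos\theta)^2+(\omega-c\sin\theta)^2\label{mod1}\\
&=R_i^2+c^2+2cR_i\cos(\theta+\phi_i).\label{mod2}
\end{align}
By \eqref{mod2}, the minimum of $|\delta_i(\omega,\cdot)|$ on $[0,\theta]$ is attained at $\vartheta_i=\min\{\theta,\pi-\phi_i\}$. Put $\hat\delta_i(\omega,\theta)=\delta_i(\omega,\vartheta_i)$, and define three relatively closed subsets of $(0,\infty)\times[0,\infty)$:
\begin{align*}
\B_1&=\{(\omega,\theta):\det(\Delta-zA)=0\text{ for some }|z|\le1\},\\
\B_2&=\{(\omega,\theta):\sigma(|\delta(\omega,\theta)|)\ge0\},\\
\B_3&=\{(\omega,\theta):\sigma(|\hat\delta(\omega,\theta)|)\ge0\}.
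\end{align*}

\begin{lemma}\label{sets}
The equation
\begin{equation}\label{Omega}
\sigma\bigl(R(\Omega)-cd\bigr)=0
\end{equation}
has a unique solution $\Omega>0$, and $\Omega^2\le c^2+2ck^+$. Moreover,
\begin{equation}\label{incl}
\emptyset\ne\B_1\subseteq\B_2\subseteq\B_3\subseteq(0,\Omega]\times[\pi/2,\infty).
\end{equation}
The ratio $\theta/\omega$ attains its minimum on each $\B_\nu$. Every minimizer has $\theta\le3\pi/2$ if $\nu=1$, and $\theta\le\pi$ if $\nu=2,3$.
\end{lemma}

\begin{proof}
Lemma~\ref{perron}(b) and $|\hat\delta|\le|\delta|$ give $\B_1\subseteq\B_2\subseteq\B_3$.

Let $Q(\omega,w)=\det(\jj\omega I+L+cwD)$. We have $Q(0,0)=0$ and $Q(0,1)=\chi_1(0)\ne0$. By Hurwitz's theorem, $Q(\omega,\cdot)$ has a zero in $|w|\le1$ for all small $\omega>0$. The set of real $\omega$ with this property is compact. At its largest element, Lemma~\ref{circle} gives a zero $w=e^{-\jj\theta}$. This is a point of $\B_1$, with $z=1$.

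The function $\omega\mapsto\sigma(R(\omega)-cd)$ is continuous and strictly decreasing for $\omega>0$. It is nonnegative if $(\omega,\theta)\in\B_3$ for some $\theta$, because $|\hat\delta|\ge R-cd$. It is nonpositive at $\omega^2=c^2+2ck^+$, where $R-cd\ge k$. This proves the claims on $\Omega$, and $\omega\le\Omega$ on $\B_3$. If $\theta<\pi/2$, then $|\hat\delta|>k$ by \eqref{mod1}, so $(\omega,\theta)\notin\B_3$. Hence \eqref{incl} holds.

By \eqref{incl}, the sets $\B_\nu\cap\{\theta/\omega\le C\}$ are compact, so the minima are attained. Membership in $\B_1$ is $2\pi$-periodic in $\theta$, and it forces $\cos\theta\le0$, since otherwise $|\delta|>k$. On $\B_2$, replacing $\theta>\pi$ by $\arccos(\cos\theta)$ does not increase \eqref{mod1}. On $\B_3$, the vector $\hat\delta$ does not depend on $\theta$ for $\theta\ge\pi$. These three facts give the bounds on the minimizers.
\end{proof}

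To remove the variable $z$ from $\B_1$ we use Kronecker products, in the manner of \cite{CGN,Louisell}. For fixed $\theta$,
\[
P_\theta(\omega)=\det\bigl(\Delta\otimes\bar\Delta-A\otimes A\bigr)
\]
is a monic polynomial of degree $2n^2$ in the real variable $\omega$. Let $W(\theta)$ be its largest positive root. If it has none, we set $\theta/W(\theta)=\infty$.

\begin{proposition}\label{exact}
Assume (H). For $\nu=1,2,3$,
\begin{equation}\label{formula}
T_\nu=\min\{\theta/\omega:(\omega,\theta)\in\B_\nu\},
\end{equation}
and some delay configuration of class (D$\nu$) with $\tau_p=T_\nu$ has a nonzero imaginary characteristic root. Furthermore,
\begin{equation}\label{formula1}
T_1=\min_{\pi/2\le\theta\le3\pi/2}\theta/W(\theta).
\end{equation}
\end{proposition}

\begin{proof}
Take an unstable configuration of class (D$\nu$) and multiply its pinning delays by $\gamma\in[0,1]$. By Lemma~\ref{homotopy}, for some $\gamma$ there is a root $\jj\omega$ with $\omega>0$. Let $\theta=\gamma\omega\tau_p$. Then $(\omega,\theta)\in\B_\nu$. For $\nu=1$, take $z=e^{-\jj\omega\tau_r}$. For $\nu=2$, use Lemma~\ref{perron}(b). For $\nu=3$, use in addition $|\hat\delta_i(\omega,\theta)|\le|\delta_i(\omega,\gamma\omega\tau_i)|$. Hence $\tau_p$ is at least the minimum in \eqref{formula}.

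Conversely, let $(\omega,\theta)$ be a minimizer. Then $(\omega',\theta)\notin\B_\nu$ for all $\omega'>\omega$. If $\nu=1$, Lemma~\ref{circle} gives $z$ with $|z|=1$ and $\det(\Delta-zA)=0$. We take $\tau_p=\theta/\omega$ and choose $\tau_r$ with $e^{-\jj\omega\tau_r}=z$. If $\nu=2$, continuity gives $\sigma(|\delta|)=0$. We take $\tau_p=\theta/\omega$ and apply Lemma~\ref{perron}(c). If $\nu=3$, we argue in the same way with $\hat\delta$ and $\tau_i=\vartheta_i/\omega$. In each case $\jj\omega$ is a root and $\tau_p\le\theta/\omega$, and equality holds by the first paragraph. This proves \eqref{formula}.

Suppose $P_\theta(\omega)=0$ with $\omega>0$. If $\Delta$ is singular, then $(\omega,\theta)\in\B_1$ with $z=0$. Otherwise $\Delta^{-1}A$ has eigenvalues $\mu,\mu'$ with $\mu\overline{\mu'}=1$. One of them has modulus at least one, and again $(\omega,\theta)\in\B_1$. On the other hand, at a minimizer on $\B_1$ we have $\Delta v=zAv$ with $|z|=1$ and $v\ne0$. The vector $v\otimes\bar v$ shows that $P_\theta(\omega)=0$ there. Together with Lemma~\ref{sets}, this yields \eqref{formula1}.
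\end{proof}

Proposition~\ref{exact} locates the first loss of stability. Delay systems often regain stability at larger delays, so a separate argument is needed to describe all admissible values of $\tau_p$. The next result does this for class (D2). It also shows that long transmission delays are not needed for instability.

\begin{proposition}\label{iff}
Assume (H), let all pinning delays equal $\tau_p$, and fix $h\ge0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\tau_p<T_2$;
\item[(ii)] \eqref{sys} is stable for all $\tau_{ij}\ge0$;
\item[(iii)] \eqref{sys} is stable for all $\tau_{ij}\in[h,h+4\tau_p]$.
\end{itemize}
\end{proposition}

\begin{proof}
Only (iii)$\Rightarrow$(i) needs proof. Let $\tau_p\ge T_2$, and consider the ray $\Gamma=\{(\omega,\omega\tau_p):\omega>0\}$.

Suppose first that $\Gamma$ meets $\B_2$. Since $\sigma(|\delta|)\to-\infty$ along $\Gamma$, we have $\sigma(|\delta|)=0$ at some point of $\Gamma$. There $\omega\tau_p\ge\pi/2$ by \eqref{incl}, so $2\pi/\omega\le4\tau_p$. By Lemma~\ref{perron}(c), (iii) fails.

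Now suppose that $\Gamma$ misses $\B_2$. We shall show that $\chi_0$ has a zero with $\Re\,\lambda\ge0$. Let $(\omega_0,\theta_0)$ be a minimizer on $\B_2$. Then $\theta_0\in[\pi/2,\pi]$ and $\omega_0>\theta_0/\tau_p$. Put $\omega_1=\min\{\omega_0,c\sin\theta_0\}$. By \eqref{mod1}, no $|\delta_i(\omega,\theta_0)|$ increases as $\omega$ decreases from $\omega_0$ to $\omega_1$. Hence all points $(\omega,\theta_0)$ with $\omega\in[\omega_1,\omega_0]$ and $\omega>0$ lie in $\B_2$. None of them lies on $\Gamma$. Therefore
\[
\omega_1>\theta_0/\tau_p,\qquad\theta_0<\pi,\qquad(\omega_1,\theta_0)\in\B_2 .
\]
The function $\min\{\omega_1,c\sin\theta\}$ equals $\omega_1$ at $\theta_0$ and vanishes at $\pi$. So there is $\theta_2\in(\theta_0,\pi)$ with
\[
\omega_2:=\min\{\omega_1,c\sin\theta_2\}=\theta_2/\tau_p .
\]
We have $\omega_2\le\omega_1$, $\cos\theta_2<\cos\theta_0$ and
\[
0\le c\sin\theta_2-\omega_2\le c\sin\theta_0-\omega_1 .
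\]
If $k^-+c\cos\theta_2\ge0$, then \eqref{mod1} gives $|\delta(\omega_2,\theta_2)|\le|\delta(\omega_1,\theta_0)|$. This would put $(\omega_2,\theta_2)$ in $\Gamma\cap\B_2$, which is empty. Hence $k^-<-c\cos\theta_2$, and $\theta_3=\arccos(-k^-/c)$ lies in $[\pi/2,\theta_2)$. It follows that
\[
\tau_p\ge\frac{\theta_2}{c\sin\theta_2}>\frac{\theta_3}{c\sin\theta_3},
\]
so \eqref{hayes} holds with $l=k^-$. Thus the factor $\lambda+k^-+ce^{-\lambda\tau_p}$ of $\chi_0$ has a zero with $\Re\,\lambda\ge0$.

Since $\Gamma$ misses $\B_2$, Lemma~\ref{perron}(b) shows that no $\chi_\alpha$ has a zero $\jj\omega$ with $\omega>0$. By Lemma~\ref{homotopy}, $\chi_1$ has a zero with $\Re\,\lambda\ge0$ for every choice of the $\tau_{ij}$. So (iii) fails again.
\end{proof}

\begin{remark}
The equivalence of (i) and (ii) is false in class (D1). Let $c=1$ and pin one node, which is the only common node of two directed cycles with $N$ further nodes each. Give weight $15$ to the two links entering the pinned node. Give weight $N$ to the other links of the first cycle, and $N/2$ to those of the second. For $\Re\,\lambda\ge0$, the equation $\chi_\alpha(\lambda)=0$ reads
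\begin{gather*}
\lambda+30+e^{-\lambda\tau_p}=30\,(\alpha e^{-\lambda\tau_r})^{N+1}g_N(\lambda),\\
g_N(\lambda)=\tfrac12\bigl[(1+\lambda/N)^{-N}+(1+2\lambda/N)^{-N}\bigr].
\end{gather*}
Here $|g_N(\jj\omega)|\le1$, and $|g_N(\jj\omega)|\to|\cos(\omega/2)|$ locally uniformly. Let $N$ be large and $\lambda=\jj\omega$.

For $\tau_p=1/2$ and $\omega=2\pi$, the left side has modulus $\sqrt{29^2+4\pi^2}<30|g_N|$. Hence, with $\alpha=1$, the two sides have equal moduli at some larger $\omega$, and a suitable $\tau_r$ makes $\jj\omega$ a root.

For $\tau_p=1$, the left side has modulus above $30$ if $\cos\omega>0$ or $\omega^2>61$. At the remaining frequencies its modulus is at least $29$, while $30|g_N|\le30/\sqrt2+o(1)$. So there are no imaginary zeros for any $\alpha$. Since $\chi_0$ has no zero with $\Re\,\lambda\ge0$, the system is stable for every $\tau_r$.
\end{remark}

We can now say exactly when Proposition~\ref{old} is sharp.

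\begin{proposition}\label{compare}
Assume (H). If some source component consists entirely of pinned nodes of in-degree $k^+$, then $T_1=T_2=T_3=\tau_p^*$. In every other case,
\[
T_1\ge T_2\ge T_3>\tau_p^* .
\]
\end{proposition}

\begin{proof}
Write $|\jj\omega+l+ce^{-\jj\theta}|^2-l^2$ as
\[
F_l(\omega,\theta)=c^2\cos^2\theta+2cl\cos\theta+(\omega-c\sin\theta)^2 .
\]
The set $\{\omega>0,\ \theta\ge0,\ F_l\le0\}$ contains $(c,\pi/2)$. On it, $\cos\theta\le0$ and $\omega$ is bounded. So $\theta/\omega$ attains a minimum there, and this minimum is $\tau^*(l)$. Since $\omega$ can be increased at a point of strict inequality,
\begin{equation}\label{strict}
F_l(\omega,\theta)<0\quad\Longrightarrow\quad\theta/\omega>\tau^*(l).
\end{equation}

We claim that $\tau^*$ is strictly decreasing. Points of the set with $\cos\theta=0$ have $\omega=c$ and $\theta/\omega\ge\pi/(2c)$. In particular $\tau^*(0)=\pi/(2c)$. For $l>0$, take $\theta=\pi/2+\epsilon$ and $\omega=c+\sqrt{cl\epsilon}$ with $\epsilon>0$ small. Then $F_l=-cl\epsilon+o(\epsilon)<0$ and $\theta/\omega<\pi/(2c)$. So $\tau^*(l)<\tau^*(0)$, and a minimizer for $l$ has $\cos\theta<0$. At that minimizer $F_{l'}<0$ for every $l'>l$, and \eqref{strict} proves the claim. Hence $\tau_p^*=\tau^*(k^+)$.

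Suppose $T_3\le\tau_p^*$, and let $(\omega,\theta)$ be a minimizer on $\B_3$. For $i\in\D$,
\begin{equation}\label{chain}
\vartheta_i/\omega\le T_3\le\tau^*(k^+)\le\tau^*(k_i).
\end{equation}
By \eqref{strict}, $|\hat\delta_i|\ge k_i$. If $|\hat\delta_i|=k_i$, then \eqref{chain} consists of equalities, so $k_i=k^+$ and $T_3=\tau_p^*$. At unpinned nodes $|\hat\delta_i|>k_i$. Lemma~\ref{perron}(a) now shows that $T_3=\tau_p^*$ and that a source component of the stated kind exists. In particular, $T_3\ge\tau_p^*$ always holds.

Conversely, let $S$ be such a component, and let $(\omega,\theta)$ be a minimizer for $\tau^*(k^+)$. There is $z$ with $|z|\le1$ and $\delta_i=zk^+$ for all $i\in S$. The matrix $\Delta-zA$ is block triangular, and its diagonal block on $S$ annihilates $\one$. So $(\omega,\theta)\in\B_1$ and $T_1\le\tau_p^*$.
\end{proof}

On a strongly connected graph, therefore, $\tau_p^*$ is exact only when all nodes are pinned and all in-degrees are equal.

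\section{Network topology and the choice of pinned nodes}\label{sec:top}

The minimization in \eqref{formula} can be avoided at the cost of a factor of two. Recall from \eqref{Omega} that $\Omega$ is the frequency at which the dominant eigenvalue of
\[
A+cD-\diag\Bigl(\sqrt{\omega^2+k_i^2}\Bigr)
\]
is zero. No delay appears in this matrix.

\begin{proposition}\label{two}
Assume (H).
\begin{itemize}
\item[(a)] For every graph, pinned set and $c>0$,
\begin{equation}\label{sandwich}
\frac{\pi}{2\Omega}\le T_3<\frac{\pi}{\Omega},
\end{equation}
and neither constant can be improved.
\item[(b)] If $k^-=k^+$, in particular if a single node is pinned, then $T_2=T_3$. If $c<k^-$, then $T_2\le\pi/(\Omega\sqrt{1-c/k^-})$.
\item[(c)] If all nodes have in-degree $l$, then \eqref{sandwich} holds for $T_1$ and $T_2$ as well, and
\begin{equation}\label{closed}
\Omega=\sqrt{\rho(A+cD)^2-l^2}.
\end{equation}
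\end{itemize}
\end{proposition}

\begin{proof}
The lower bound in \eqref{sandwich} follows from \eqref{incl} and \eqref{formula}. Let $r=R(\Omega)-cd$. Since $0=\sigma(r)\ge-r_i$, we have $r\ge0$. Take $\omega=\Omega$ and $\theta=\max_{i\in\D}(\pi-\phi_i)<\pi$. Then $|\hat\delta|=r$ by \eqref{mod2}, so $(\Omega,\theta)\in\B_3$. This gives the upper bound.

If $k^-=k^+$, all pinned nodes have the same $\vartheta_i$. Thus $(\omega,\theta)\in\B_3$ implies $(\omega,\vartheta_i)\in\B_2$, and $T_2\le T_3$. If $c<k^-$, let $\omega=\Omega\sqrt{1-c/k^-}$. For $i\in\D$, the inequality $R_i(\Omega)\le k_i+\Omega^2/(2k_i)$ gives
\[
r_i^2\ge\Omega^2(1-c/k_i)+(k_i-c)^2\ge|\delta_i(\omega,\pi)|^2 .
\]
For $i\notin\D$ we have $r_i\ge|\delta_i(\omega,\pi)|$ because $\omega\le\Omega$. So $(\omega,\pi)\in\B_2$, which proves (b).

In case (c), $R_i=R$ and $\phi_i=\phi$ do not depend on $i$. Equation \eqref{Omega} becomes $R=\rho(A+cD)$, which is \eqref{closed}. At $\omega=\Omega$, $\theta=\pi-\phi$ and $z=e^{\jj\phi}$, the matrix $\Delta-zA=e^{\jj\phi}(RI-cD-A)$ is singular. Hence $T_1<\pi/\Omega$.

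It remains to show that the constants are optimal. An isolated pinned node has $\Omega=c$ and $T_3=\pi/(2c)$. For the other constant, take two nodes with $a_{12}=1$, $a_{21}=\epsilon$, $\D=\{1\}$ and $c=1$. For $r\ge0$, the number $\sigma(r)$ has the sign of $\epsilon-r_1r_2$. Therefore
\[
\bigl(\sqrt{\Omega^2+1}-1\bigr)\sqrt{\Omega^2+\epsilon^2}=\epsilon .
\]
As $\epsilon\to0$, this gives first $\Omega\to0$ and then $\epsilon/\Omega\to0$. Since $T_2=T_3<\pi/\Omega$, a minimizer on $\B_2$ has $\omega>\Omega/2$. Consequently
\[
1+\cos\theta\le|\delta_1|\le\epsilon/|\delta_2|\le2\epsilon/\Omega\to0 .
\]
Thus $\theta\to\pi$, while $\Omega T_3\ge\omega T_3=\theta$.
\end{proof}

By \eqref{incl} and \eqref{sandwich}, a minimizer on $\B_3$ has $\Omega/2<\omega\le\Omega$. Moreover, $\sigma(|\hat\delta|)$ is nondecreasing in $\theta$. The exact value of $T_3$ can thus be found as follows.
\begin{enumerate}
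\item Solve the monotone equation \eqref{Omega} by bisection.
\item For $\omega\in[\Omega/2,\Omega]$, find by bisection the least $\theta\in[\pi/2,\pi]$ with $\sigma(|\hat\delta(\omega,\theta)|)\ge0$, if there is one.
\item Minimize $\theta/\omega$ over these frequencies.
\end{enumerate}

As an example, take the undirected star with $N\ge2$ leaves and unit weights, and pin its center with $c=1$. Equation \eqref{Omega} reads $(\sqrt{\Omega^2+N^2}-1)\sqrt{\Omega^2+1}=N$. So $\sqrt{\Omega^2+1}\le N/(N-1)$, that is, $\Omega\le\sqrt{2N-1}/(N-1)$. On the other hand, $F_N(\sqrt{2N-1},\pi)=0$. Hence
\[
\tau_p^*\le\frac{\pi}{\sqrt{2N-1}},\qquad T_1\ge T_3\ge\frac{N-1}{2}\cdot\frac{\pi}{\sqrt{2N-1}} .
\]
As the star grows, the bound of Proposition~\ref{old} tends to zero, whereas the true margin tends to infinity.

We turn to the problem of choosing a given number $m\ge1$ of pinned nodes so that the margin is as large as possible. Selection problems for the delay threshold and for the convergence rate of grounded Laplacian dynamics are studied in \cite{Pirani} and \cite{Wang}, respectively. For system \eqref{sys}, formula \eqref{closed} identifies the best possible approximation exponent on undirected graphs with equal degrees.

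\begin{proposition}\label{hard}
Fix $\nu\in\{1,2,3\}$, and consider connected undirected weighted graphs in which all nodes have the same weighted degree $l$.
\begin{itemize}
\item[(a)] Any two pinned sets of size $m$ have margins $T_\nu$ within a factor $2\sqrt{n/m}$ of each other.
\item[(b)] Let $0<\epsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given rational $A$, $c$ and $m$, always returns a set of size $m$ whose margin is within a factor $n^{1/2-\epsilon}$ of the largest.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We have $\rho(A+cD)\le l+c$. By symmetry,
\[
\rho(A+cD)^2\ge\tfrac1n\|(A+cD)\one\|_2^2=l^2+\tfrac mn(c^2+2cl).
\]
Thus $m/n\le\Omega^2/(c^2+2cl)\le1$, and Proposition~\ref{two}(c) applies.

(b) It is NP-complete to decide whether a cubic graph $\mathcal H$ has an independent set of size $m$ \cite{GJ}. Let $\mathcal H$ have $b$ nodes, and put $N=b^{\lceil1/\epsilon\rceil}$. Give each edge of $\mathcal H$ weight $2$. Add $N$ pairs of new nodes. Join the two nodes of each pair with weight $80-37b/N\ge43$, and join each new node to each node of $\mathcal H$ with weight $37/N$. The resulting graph is connected, has $n\le3N$ nodes, and all its degrees equal $l=80$. Let $c=79$.

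Suppose $\D$ is not an independent subset of $\mathcal H$. If it contains two adjacent nodes of $\mathcal H$, the Rayleigh quotient of their indicator vector gives $\rho(A+cD)\ge79+2$. If it contains a new node, the indicator vector of the corresponding pair gives $\rho(A+cD)\ge43+79/2$. In both cases $\Omega^2\ge81^2-80^2=161$, so $T_\nu<\pi/\sqrt{161}$.

Suppose $\D$ is an independent subset of $\mathcal H$. Let $v_i=1$ on $\D$, $v_i=1/12$ on the rest of $\mathcal H$, and $v_i=1/148$ on the new nodes. On these three sets, the entries of $(A+cD)v$ are at most
\[
79+\tfrac12+\tfrac12,\qquad6+\tfrac12,\qquad\tfrac{80}{148}+\tfrac{37b}{N},
\]
respectively. Hence $(A+cD)v\le(80+5476\,b/N)v$. It follows that $\Omega^2=O(b/N)$, and so
\[
T_\nu\ge C\sqrt{N/b}\ge CN^{(1-\epsilon)/2}
\]
with an absolute constant $C>0$.

For large $b$, the ratio between the margins in the two cases exceeds $n^{1/2-\epsilon}$. An algorithm as in (b) would therefore return an independent set of size $m$ in $\mathcal H$ whenever one exists.
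\end{proof}

\section{Weak and strong pinning}\label{sec:asy}

In this section the graph is fixed and strongly connected, with $n\ge2$, and $\D\ne\emptyset$ is fixed. Let $\psi>0$ satisfy $\psi^\top L=0$ and $\psi^\top\one=1$. Put $f=\psi^\top d$ and $\bar k=\psi^\top k$. Let $u$ be the solution of
\[
Lu=k/\bar k-\one,\qquad\psi^\top u=0,
\]
and define
\[
\beta_1=\frac1{\bar k}+\sum_{i,j}\psi_ia_{ij}(u_i-u_j)^2,\qquad\beta_2=\beta_3=\sum_i\frac{\psi_i}{k_i},
\]
\[
\kappa=\min_{\pi/2<\theta\le\pi}\frac{\theta}{\sqrt{-2\cos\theta}}\approx1.974 .
\]
Lu and Atay expand the dominant root to first order in $c$ with the delays fixed. The margin is decided at frequencies of order $\sqrt c$, so here the expansion must be carried to second order in the frequency.

\begin{proposition}\label{asy}
Under the assumptions of this section, for $\nu=1,2,3$,
\[
\lim_{c\to0}\sqrt c\;T_\nu=\kappa\sqrt{\beta_\nu/f},\qquad\lim_{c\to\infty}c\,T_\nu=\frac\pi2 .
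\]
\end{proposition}

\begin{proof}
Write $\omega=\xi\sqrt c$. By Lemma~\ref{sets}, $\xi$ stays bounded on $\B_\nu$ as $c\to0$. We claim that, for small $c$, membership in $\B_\nu$ is equivalent to an inequality of the form
\begin{equation}\label{limit}
\beta_\nu\xi^2+2f\cos\theta+O(\sqrt c)\le0 .
\end{equation}
The error is uniform in $\theta$ and in bounded $\xi$. For $\nu=3$ we restrict to $\theta\le\pi$, as Lemma~\ref{sets} allows.

By \eqref{mod1} and the formula for $R_i$,
\[
|\delta_i|=k_i+c\Bigl(\frac{\xi^2}{2k_i}+d_i\cos\theta\Bigr)+O(c^{3/2}).
\]
Taking the minimum over $[0,\theta]$ gives the same expansion for $|\hat\delta_i|$ when $\theta\le\pi$. Zero is a simple eigenvalue of $-L$, and the others have negative real parts. Hence $\sigma(k+e)=-\psi^\top e+O(\|e\|^2)$ for small $e\in\R^n$. This proves \eqref{limit} for $\nu=2,3$.

For $\nu=1$ and small $c$, the matrix $\Delta$ is invertible, and membership means $\rho(\Delta^{-1}A)\ge1$. The stochastic matrix $K^{-1}A$ has the simple eigenvalue $1$. It continues to an analytic eigenvalue $1/z(\lambda,\eta)$ of $(\lambda I+K+\eta D)^{-1}A$, with an analytic eigenvector $v$ normalized by $\psi^\top v=1$. Thus
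\begin{gather*}
\bigl[\lambda I+L+\eta D-(z-1)A\bigr]v=0,\\
z=1+z_1\lambda+z_2\lambda^2+z_3\eta+O(|\lambda|^3+|\lambda\eta|+|\eta|^2),\\
v=\one+\lambda v^{(1)}+\lambda^2v^{(2)}+\eta v^{(3)}+\cdots .
\end{gather*}
The coefficients of $\lambda$, $\eta$ and $\lambda^2$ give
\begin{gather*}
\one+Lv^{(1)}=z_1k,\qquad d+Lv^{(3)}=z_3k,\\
v^{(1)}+Lv^{(2)}-z_1Av^{(1)}=z_2k .
\end{gather*}
Multiply by $\psi^\top$ and use $\psi^\top A=\psi^\top K$. We obtain $z_1=1/\bar k$, $v^{(1)}=u$, $z_3=f/\bar k$ and
\[
\bar kz_2=-\sum_i\psi_iu_i(Lu)_i=-\frac12\sum_{i,j}\psi_ia_{ij}(u_i-u_j)^2 .
\]
With $\lambda=\jj\xi\sqrt c$ and $\eta=ce^{-\jj\theta}$, this yields
\[
|z|^2=1+\frac c{\bar k}\bigl(\beta_1\xi^2+2f\cos\theta+O(\sqrt c)\bigr).
\]
Let $p$ be the period of the graph. The eigenvalues of $K^{-1}A$ on the unit circle are the $p$th roots of unity, and they are simple. There is also an invertible diagonal matrix $U$ with $U^{-1}AU=e^{2\pi\jj/p}A$ \cite[Ch.~8]{HJ}. Since $U$ commutes with $\Delta$, the spectrum of $\Delta^{-1}A$ is invariant under rotation by $2\pi/p$. So for small $c$ its $p$ eigenvalues near the unit circle have a common modulus, and $\rho(\Delta^{-1}A)=1/|z|$. This proves \eqref{limit} for $\nu=1$.

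By \eqref{formula}, $\sqrt c\,T_\nu$ is the minimum of $\theta/\xi$ over $\B_\nu$. A fixed pair with $\xi>0$, $\theta\in(\pi/2,\pi]$ and $\beta_\nu\xi^2<-2f\cos\theta$ satisfies \eqref{limit} for small $c$. Hence $\limsup\sqrt c\,T_\nu\le\kappa\sqrt{\beta_\nu/f}$. The minimizers therefore have $\xi$ and $\theta/\xi$ bounded, and $\theta\ge\pi/2$. Each of their limit points satisfies $\xi>0$ and $\beta_\nu\xi^2\le-2f\cos\theta$. This implies $\theta/\xi\ge\kappa\sqrt{\beta_\nu/f}$, also when $\theta>\pi$, because $\kappa\le\pi/\sqrt2$. The first limit follows.

For $c>k^+$, some $\delta_i$ vanishes at $\omega=\sqrt{c^2-(k^+)^2}$ and $\theta=\arccos(-k^+/c)$. This point lies in $\B_1$, with $z=0$. Together with Lemma~\ref{sets} and \eqref{sandwich}, we get
\[
\frac{\pi}{2\sqrt{c^2+2ck^+}}\le T_3\le T_1\le\frac{\arccos(-k^+/c)}{\sqrt{c^2-(k^+)^2}},
\]
which gives the second limit.
\end{proof}

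To interpret the first limit, let the graph be undirected, so that $\psi=\one/n$. Then $f$ is the fraction of pinned nodes, and $1/\beta_2$ is the harmonic mean $k_{\rm har}$ of the degrees. As $c\to0$,
\[
T_2\sim\frac{\kappa}{\sqrt{c\,f\,k_{\rm har}}},\qquad\text{whereas}\qquad\tau_p^*\sim\frac{\kappa}{\sqrt{c\,k^+}} .
\]
The second relation follows by applying Propositions~\ref{compare} and \ref{asy} to two pinned nodes joined with weight $k^+$. Thus, to leading order under weak pinning, the margin of an undirected network depends on how many nodes are pinned and not on which ones. The second limit shows that the threshold $c\tau_p=\pi/2$, which appears in \cite[Proposition~7]{LA} for fixed $\tau_r$, is asymptotically exact uniformly over all transmission delays.

In summary, the sufficient bound $\tau_p^*$ has been replaced by the exact margin for three classes of constant delays, and the margin has been tied to a Perron eigenvalue of the network. The lower bound $\pi/(2\Omega)$ holds in all three classes on every graph satisfying (H). The matching upper bound $\pi/\Omega$ has been proved in general for (D3), and for (D1) and (D2) under the degree assumptions of Proposition~\ref{two}. Time-varying delays are not covered by these arguments.

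\end{document}
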